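# A short proof of consistency for tree inference with (γ,λ)-formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance methods in phylogenetics fit branch lengths to each candidate topology and retain the tree with the best score. Pardi and Gascuel introduced a broad class of fitting rules, the (γ,λ)-formulae. They proved that, with any of these rules, least squares and three versions of minimum evolution are statistically consistent, provided that the true tree is binary with positive branch lengths and the distance estimates converge to its path lengths. We give a short, self-contained proof of this theorem. It rests on one identity, which describes how the fitted length of a topology changes when a taxon is deleted from a cherry. On exact distances, the fitted tree loses on average at least as much length as the true tree does, and the result follows by induction. The proof also allows the γ parameters to equal 0 or 1.

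## Introduction

A distance method for tree reconstruction needs a rule for fitting branch lengths and a score for comparing fitted trees. Least squares (LS) scores a tree by its residuals, and minimum evolution (ME) by its total length. A basic requirement is statistical consistency: the selected tree should converge to the true one as the distance estimates improve.

For ME, consistency depends on the fitting rule, and it fails for some weighted least squares rules [1]. It was established for ordinary least squares by Rzhetsky and Nei [2], for taxon-specific weights by Denis and Gascuel [3], and for Pauplin's balanced lengths [4] by Desper and Gascuel [5]. Mihaescu and Pachter [6] unified these rules through multiplicative weights and raised the question of consistency in their setting. Pardi and Gascuel [7] settled the multiplicative case by proving consistency for the larger class of (γ,λ)-formulae. This is their main result ([7], Theorem 3), and we know of no other proof that covers the whole class.

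Their argument first uses a criterion of Willson [8] to replace the true distances by the 0/1 matrices of two-colourings of the taxa. It then computes fitted lengths in and around monochromatic clades, finds two adjacent such clades of opposite colours, and contracts them to a new taxon with averaged distances. The resulting change in length is bounded by minimizing over a square. A much quicker route exists for balanced lengths, whose total is an average of half-lengths of tours through the taxa, as shown by Semple and Steel [9]. That route does not extend to the whole class (see *Discussion*).

Here we work directly with the true tree, and need neither Willson's criterion nor colourings. Our contributions are the following.

1. We prove an identity, valid for every distance matrix and every cherry, that expresses the fitted length of a topology through those of two smaller topologies.
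2. We deduce the consistency theorem of [7] in full: the true tree is any binary tree with positive branch lengths, and the parameters of different topologies may be unrelated. The proof also covers γ parameters equal to 0 or 1, which [7] excludes.

The idea of shrinking the topology and using linearity to split it into two smaller problems comes from the proof of Proposition 9 in [7]. The three-taxon quantity in our identity is the Gromov product. Its use to locate a leaf is classical [10], and it also underlies Willson's length formulae [8]. The new step is to write the change in fitted length as an *average of Gromov products based at the deleted taxon*. Each of these is at least the true length of that taxon's external branch. The correctness and continuity arguments are standard and appear in [7]; we include them so that no outside result is needed.

## Preliminaries: Branch length formulae

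Trees are unrooted and binary, with $n\ge3$ taxa as leaves. A *topology* is a tree without branch lengths. A *cherry* is a pair of taxa adjacent to the same node. A *clade* is the set of taxa on one side of a branch. For a tree $S$ with real branch lengths, $|S|$ is their sum and $d^S$ is the matrix of path lengths between taxa. The input $\delta$ is a symmetric real matrix with zero diagonal.

Deleting a taxon $y$ and its external branch leaves a node of degree two. Merging the two branches at that node, and adding their lengths if they have any, gives a tree denoted $S-y$. Distances between the remaining taxa are unchanged.

We now recall the formulae of [7]. Fix a topology $T$. A clade $A$ with at least two taxa divides at its root node into two clades $A_1$ and $A_2$. Choose a parameter $\gamma_A\in[0,1]$ for each such $A$, and define probability distributions on clades recursively by

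$$p_{\{i\}}=\text{unit mass at } i,\qquad p_A=\gamma_A\,p_{A_1}+(1-\gamma_A)\,p_{A_2}.$$

Thus $p_A$ is the law of the taxon reached by a random walk descending from the root of $A$. (In [7], $\gamma_A$ is written $\gamma_{ef}$ and must lie in $(0,1)$.) For disjoint clades put

$$\delta_{AB}=\sum_{i\in A,\;j\in B}p_A(i)\,p_B(j)\,\delta_{ij},$$

writing $i$ for $\{i\}$ in subscripts. Finally, choose a parameter $\lambda_e\in(0,1)$ for each internal branch $e$.

**(γ,λ)-formulae.** *If $e$ is the external branch of taxon $i$, and $A,B$ are the other two clades at its inner endpoint, then*

$$\hat\ell_e=\tfrac12(\delta_{iA}+\delta_{iB}-\delta_{AB}).\tag{1}$$

*If $e$ is internal, with clades $A_1,A_2$ at one end and $B_1,B_2$ at the other, then*

$$\hat\ell_e=\tfrac12\big[\lambda_e(\delta_{A_1B_1}+\delta_{A_2B_2})+(1-\lambda_e)(\delta_{A_1B_2}+\delta_{A_2B_1})-\delta_{A_1A_2}-\delta_{B_1B_2}\big].\tag{2}$$

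Exchanging the names $A_1,A_2$, or the names $B_1,B_2$, replaces $\lambda_e$ by $1-\lambda_e$. The three or four clades in each formula partition the taxa, and we call them the clades *around* $e$. The *fitted length* of $T$ is

$$L_T(\delta)=\sum_e\hat\ell_e(\delta).$$

The formulae recover the branch lengths of a tree from its own distances, as was shown in [7]. All proofs are given in the Appendix.

**Proposition 1.** *If $\delta=d^S$ for a tree $S$ with topology $T$, then each $\hat\ell_e(\delta)$ is the length of $e$ in $S$.*

## Statistical consistency

A *scheme* fixes parameters as above for every binary topology on the taxa. No relation between the parameters of different topologies is required. Given $\delta$, each topology $T$ then yields a fitted tree $\hat T$, and we select a fitted tree of least score. We consider the following scores.

* **ME$_c$**, for a real number $c\le1$, uses $\sum_{\hat\ell_e\ge0}\hat\ell_e+c\sum_{\hat\ell_e<0}\hat\ell_e$. The three usual versions are $c=+1,0,-1$.
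* **LS** uses $r^{\mathsf t}Wr$, where $r$ is the vector of residuals $\delta_{ij}-d^{\hat T}_{ij}$ for $i<j$. The matrix $W$ is positive definite. It may depend on $T$, and continuously on $\delta$ and the fitted lengths.

**Theorem 2.** *Let $T^*$ be a binary tree with positive branch lengths, and suppose that $\delta$ converges in probability to $d^{T^*}$. Fix any scheme, and use LS or any ME$_c$ with $c\le1$. Then, with probability tending to 1, the optimal tree is unique and has the topology of $T^*$. Its branch lengths converge in probability to those of $T^*$.*

This contains Theorem 3 of [7], together with the more general versions in its supplement (Corollaries 5 and 10). The substance of the theorem is the following statement about exact distances.

**Proposition 3.** *Let $T^*$ be a binary tree with positive branch lengths. Let $T$ be any binary topology on the same taxa, with any parameters $\gamma_A\in[0,1]$ and $\lambda_e\in(0,1)$. Then*

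$$L_T(d^{T^*})\ge|T^*|,$$

*with equality if and only if $T$ is the topology of $T^*$.*

The reason is easy to describe. Take a cherry of $T$ and delete one of its two taxa at random, as prescribed by the γ parameter of the cherry. Call the deleted taxon $y$ and the other $x$. The expected drop in fitted length is an average of distances, measured in $T^*$, from $y$ to paths joining $x$ to other taxa. To reach such a path, $y$ must travel at least along its own external branch, and that branch is all that $T^*$ loses when $y$ is deleted.

## Discussion

The condition $0<\lambda_e<1$ cannot be dropped from Proposition 3. For the topology $12|34$, setting $A_1=\{1\}$, $B_1=\{3\}$ and $\lambda_e=1$ gives

$$L_T=\tfrac12(\delta_{12}+\delta_{34}+\delta_{13}+\delta_{24}).$$

This equals $|T^*|$ also when $T^*$ has topology $13|24$.

Averaging over tours, as in [9], cannot prove the general result, because $L_T$ may have negative coefficients. Take five taxa with cherries $\{1,2\}$ and $\{4,5\}$, and set every γ parameter to $\frac12$. Give weight $\lambda$ to the term $\delta_{1\{4,5\}}$ on one internal branch, and to the term $\delta_{4\{1,2\}}$ on the other. By (1) and (2), the coefficient of $\delta_{14}$ in $L_T$ is $\lambda/2-1/8$, which is negative for $\lambda<\frac14$. Our argument is unaffected by the signs of these coefficients.

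We have treated only consistency. The characterization of multiplicative weights and the running time bounds in [7] (Theorems 2 and 4 there) are separate results, which we neither use nor reprove.

## Appendix

We begin with two standard facts about exact distances (A1). We then prove the deletion identity (A2) and use it to obtain Proposition 3 (A3). Theorem 2 follows by continuity (A4).

For distinct taxa $x,y,b$, put

$$g_y(x,b)=\tfrac12(\delta_{xy}+\delta_{yb}-\delta_{xb}).$$

When $\delta=d^S$, this is the length of the path in $S$ from $y$ to the node where the paths between $x$, $y$ and $b$ meet. For a clade $C$ containing neither $x$ nor $y$, write

$$g_y(x,C)=\sum_{b\in C}p_C(b)\,g_y(x,b)=\tfrac12(\delta_{xy}+\delta_{yC}-\delta_{xC}).$$

### A1. Exact distances

*Proof of Proposition 1.* Replace each clade around $e$ by one of its taxa. In (1), or in either pairing in (2), the signed sum of path lengths counts $e$ twice and every other branch zero times. The formula therefore returns the length of $e$. Averaging over independent choices of these taxa, with laws $p_A$, gives $\hat\ell_e$. ∎

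The next lemma is needed only for LS, where fitted lengths may be negative.

**Lemma 4.** *Let $T^*$ be a binary tree with positive branch lengths, and $S$ a binary tree with real branch lengths. If $d^S=d^{T^*}$, then $S$ and $T^*$ have the same topology.*

*Proof.* This is trivial for $n=3$. For $n\ge4$, let $\{x,y\}$ be a cherry of $S$. Computed in $S$, the value $g_y(x,b)$ does not depend on $b$. In $T^*$, each internal node of the path from $x$ to $y$ is the meeting node for some $b$, and different nodes give different values. There is thus only one such node, so $\{x,y\}$ is a cherry of $T^*$. Apply induction to $S-y$ and $T^*-y$. ∎

### A2. Deleting a taxon from a cherry

Let $n\ge4$ and let $\{x,y\}$ be a cherry of $T$. The third branch $e$ at their common neighbour is internal. Let $B_1,B_2$ be the clades at its other end. Take $A_1=\{x\}$ and $A_2=\{y\}$, and write $\gamma=\gamma_{\{x,y\}}$ and $\lambda=\lambda_e$.

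We regard $T-y$ as $T$ with the cherry replaced by the single leaf $x$, so that $e$ becomes the external branch of $x$. The remaining internal nodes and internal branches keep their parameters. We treat $T-x$ in the same way.

**Lemma 5.** *For every $\delta$,*

$$\begin{aligned}L_T={}&\gamma\,\big[L_{T-y}+(1-\lambda)\,g_y(x,B_1)+\lambda\,g_y(x,B_2)\big]\\&+(1-\gamma)\,\big[L_{T-x}+\lambda\,g_x(y,B_1)+(1-\lambda)\,g_x(y,B_2)\big].\end{aligned}\tag{3}$$

*Proof.* Let $f$ be a branch other than $e$ and the external branches of $x$ and $y$. One clade around $f$ contains both $x$ and $y$. A walk in this clade that reaches the cherry ends at $x$ with probability $\gamma$, and at $y$ otherwise. Its law is therefore the mixture, with weights $\gamma$ and $1-\gamma$, of the corresponding laws in $T-y$ and $T-x$. The other clades around $f$ have the same law in all three topologies. Hence

$$\hat\ell_f^{\,T}=\gamma\,\hat\ell_f^{\,T-y}+(1-\gamma)\,\hat\ell_f^{\,T-x}.\tag{4}$$

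By (1), the fitted lengths of the external branches of $x$ and $y$ add up to $\delta_{xy}$. By (2), these two branches and $e$ together contribute to $L_T$ the amount

$$s=\tfrac12\big[\delta_{xy}+\lambda(\delta_{xB_1}+\delta_{yB_2})+(1-\lambda)(\delta_{xB_2}+\delta_{yB_1})-\delta_{B_1B_2}\big].$$

In $T-y$ we have $\hat\ell_e^{\,T-y}=\frac12(\delta_{xB_1}+\delta_{xB_2}-\delta_{B_1B_2})$. Subtracting this from $s$, and doing the same for $T-x$, gives

$$\begin{aligned}s&=\hat\ell_e^{\,T-y}+(1-\lambda)\,g_y(x,B_1)+\lambda\,g_y(x,B_2),\\ s&=\hat\ell_e^{\,T-x}+\lambda\,g_x(y,B_1)+(1-\lambda)\,g_x(y,B_2).\end{aligned}$$

Average these two lines with weights $\gamma$ and $1-\gamma$, and add (4) for every $f$. ∎

### A3. The true topology is the shortest

*Proof of Proposition 3.* Put $\delta=d^{T^*}$. If $T$ is the topology of $T^*$, then $L_T=|T^*|$ by Proposition 1. This settles $n=3$. For $n\ge4$ we use induction, over all choices of parameters. Choose any cherry $\{x,y\}$ of $T$ and keep the notation of A2.

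In $T^*$, let $w$ be the node adjacent to $y$, and let $\ell_y$ be the length of the branch joining them. For any taxon $b\ne x,y$, the number $g_y(x,b)$ is the distance in $T^*$ from $y$ to the path from $x$ to $b$. Therefore

$$g_y(x,b)\ge\ell_y,\quad\text{with equality only if that path passes through } w.\tag{5}$$

By induction, $L_{T-y}\ge|T^*-y|=|T^*|-\ell_y$. With (5), this shows that the first bracket in (3) is at least $|T^*|$. By symmetry so is the second, and thus $L_T\ge|T^*|$.

Suppose that equality holds. Exchanging $x$ and $y$ if necessary, assume $\gamma>0$, so that the first bracket equals $|T^*|$. This has two consequences.

* We have $L_{T-y}=|T^*-y|$. By induction, $T-y$ is the topology of $T^*-y$.
* Since $0<\lambda<1$, equality holds in (5) for some $b_1\in B_1$ and some $b_2\in B_2$. So $w$ lies on the paths from $x$ to $b_1$ and from $x$ to $b_2$.

Now $w$ is an interior point of a branch of $T^*-y$, and in $T-y$ the only branch common to these two paths is the external branch of $x$. The topology of $T^*$ is thus obtained from $T-y$ by attaching $y$ to the external branch of $x$. That topology is $T$. ∎

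### A4. From exact to estimated distances

*Proof of Theorem 2.* Let $T_0$ be the topology of $T^*$. There are finitely many topologies, and all fitted lengths are linear in $\delta$. By Propositions 1 and 3, $d^{T^*}$ therefore has a neighbourhood $U$ on which the fitted branch lengths of $T_0$ are positive and $L_T>L_{T_0}$ for every $T\ne T_0$.

For $c\le1$, the ME$_c$ score of any topology $T$ is at least $L_T$. On $U$, the score of $T_0$ equals $L_{T_0}$. Hence $T_0$ is the unique ME$_c$ optimum on $U$.

The LS score of each topology is continuous in $\delta$. At $d^{T^*}$ it is zero for $T_0$ by Proposition 1. For every other topology it is positive, by Lemma 4 and the positive definiteness of $W$. After shrinking $U$, the topology $T_0$ is also the unique LS optimum on $U$.

Finally, $\Pr(\delta\in U)\to1$. By linearity and Proposition 1, the fitted branch lengths of $T_0$ converge in probability to those of $T^*$. ∎
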